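# Beyond Density Ratios: Joint and Local Query Routing in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can send each new query to one of $m$ clients, using a router learned only from the clients' unlabeled records. We let the client distributions be arbitrary and assume only that the set on which each local model fails belongs to a known class. If this class has VC dimension $d$ and each client holds $n\ge d$ records, a jointly trained router matches the average local error $\varepsilon$ up to $O(\sqrt{\varepsilon\alpha}+\alpha)$, where $\alpha=(d/n)\log(en/d)$, for any $m$. When $\varepsilon=0$, this is optimal in the worst case, including the logarithm.

We then ask whether joint training is needed, or whether each client can score the query from its own records, with the highest score winning. When $\varepsilon=0$ and the class has a fixed dual Littlestone dimension $L$, local scores achieve error $\widetilde O(m\,n^{-1/(L+2)})$. Even for two clients, the worst-case exponent cannot exceed $1/(L-1)$. Without this structure, local scores can need exponentially many records: for clients that are linearly separable in $\mathbb R^4$, every such rule has worst-case error $\Omega(\log m/\log(mn))$. This answers a question of Goldberg on learning each class separately.

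Finally, when failure sets are symmetric differences of hypotheses from a class $\mathcal H$, consistent routing is possible exactly when $\mathcal H$ has finite VC dimension. It is possible from finite local messages exactly when $\mathcal H$ has finite Littlestone dimension. The results are statistical and make no claim of computational efficiency.

## 1 Introduction

In federated learning (FL), clients with different populations often end up with different models. FedDRM (Wang et al., 2025) proposed that the server use these differences to decide which client should answer a query. It relates the client distributions through a density ratio model (DRM) and trains a shared head to predict the origin of each record. Its analysis bounds the parameter error under a correctly specified model. It does not bound the accuracy of the routed system.

Training the shared head is difficult because every client sees a single label, its own index. This suggests a simpler design. Each hospital could report how familiar a new patient looks, using a density estimate, a nearest-neighbor distance or an out-of-distribution score. The server would choose the highest report. Hospitals would never need to train together, and a new hospital could join at any time. We determine what each design can guarantee:

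> *Client identities suffice for routing without any model of the client distributions. Joint training needs only finite VC dimension. Local scoring is governed by Littlestone dimension and can need exponentially more data.*

One line of earlier work routes by estimating distributions. Mansour et al. (2008) combine predictors with weights proportional to the source densities, and Cortes et al. (2021) estimate the weights with a domain classifier. FedSPM (Wang et al., 2026) and EdgeDRM (Ma et al., 2026) extend DRM routing to mixtures and to decentralized networks.

A second line restricts the losses instead. Syed and Schapire (2007) and Joshi et al. (2025) compete with a demonstrator on every reward in a finite class. A client index can be read as a demonstration, and our joint router uses their principle.

A third line concerns learning each class separately, which is also how task identities are often predicted in continual learning (Kim et al., 2022). Goldberg (2001, 2006) formalized the two-class problem, gave polynomial algorithms for unions of intervals and planar halfspaces, and asked whether the restriction makes PAC learning strictly harder. Long et al. (2007) separated generative from discriminative learning on a specially constructed family of distribution pairs, for learners that output probability models. We know of no earlier general upper bound for local scores, and no superpolynomial lower bound for a standard concept class.

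We make three contributions. *First*, we give a joint router whose guarantee holds for arbitrary distributions and does not depend on the number of clients. *Second*, we construct local scores for every class of finite dual Littlestone dimension and nearly determine the optimal worst-case exponent for two clients. *Third*, we prove that all local scores fail at polynomial sample sizes for linear heads in four dimensions, and we characterize when finite local messages suffice.

## 2 Guiding Queries without a Density Ratio Model

### 2.1 Probabilistic description of routing

There are $m\ge2$ clients. Client $i$ holds a set $\mathcal D_i$ of $n$ independent unlabeled records from a distribution $P_i$ on $\mathcal X$. Its model errs exactly on a **failure set** $E_i$, which belongs to a known class $\mathcal G$ of subsets of $\mathcal X$. For example, if the true classifier and the local models belong to $\mathcal H$, one may take
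$$\mathcal G=\mathcal H\triangle\mathcal H=\{h\triangle h':h,h'\in\mathcal H\}.$$
The models are fixed before the routing records are drawn, as is the case after sample splitting.

A query $X$ is drawn from $P_I$, where its **owner** $I$ is uniform on $[m]$. A router chooses a client $\widehat I$ without seeing $I$, the models or any target labels. We compare
$$
\operatorname{err}=\Pr(X\in E_{\widehat I})
\qquad\text{with}\qquad
\varepsilon=\frac1m\sum_{i=1}^mP_i(E_i).
$$
These are one minus the *system accuracy* and one minus the *average accuracy* of Wang et al. (2025). The probability includes the records and all randomization. An instance is **realizable** if $\varepsilon=0$. We make the usual measurability assumptions and write $c,C$ for positive absolute constants.

**Remark (The most likely client can be the worst).** Let $\mathcal X=[m]$, $P_i(x)\propto1+\mathbb 1(x=i)$ and $E_i=\{i\}$. A DRM holds and $\varepsilon=2/(m+1)$. Routing to the client with the highest true posterior probability gives $\operatorname{err}=1$.

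### 2.2 A joint router

The router assigns a pool of records, together with the query, so that each client's share resembles its own data on every possible failure set.

Let $\mathcal G$ have VC dimension at most $d\ge1$, and let $n\ge\max\{d,2\}$. Set
$$
\alpha=\frac dn\log\frac{en}{d},\qquad h=\lfloor n/2\rfloor,\qquad \lambda=h/4,\qquad
\Psi(t)=t+C_0(\sqrt{t\alpha}+\alpha),
$$
where $C_0$ is a large absolute constant.

**Algorithm 1 (Joint routing).**

1. Let $\widehat P_i$ be the empirical distribution of the first $h$ records of client $i$.
2. Draw independent $N_i\sim\operatorname{Poisson}(\lambda)$. Client $i$ adds $N_i$ further records to a pool $U$ if $N_i\le h$, and none otherwise.
3. Add the query to $U$ to obtain a multiset $V$. Choose uniformly among the assignments $a:V\to[m]$ that minimize
$$
\Phi(a)=\sum_{i=1}^m\sup_{g\in\mathcal G}\Big[\#\{z\in V\cap g:a(z)=i\}-\lambda\Psi(\widehat P_i(g))\Big].
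$$
4. Send the query to its assigned client.

**Theorem 2.1 (Joint routing).** *Let $d$, $n$ and $\alpha$ be as above.*

*(a) For every $m$ and every instance, Algorithm 1 satisfies*
$$\operatorname{err}\le\varepsilon+C(\sqrt{\varepsilon\alpha}+\alpha).$$

*(b) If $d\ge2$, there is a class of VC dimension at most $d$, depending on $n$, for which every router has $\operatorname{err}\ge c\alpha$ on some realizable instance with $m=2$.*

See App. B for the proof. Treating the query symmetrically with the pool follows the leave-one-out method of Haussler et al. (1994). The logarithm in (b) is the one familiar from lower bounds for $\epsilon$-nets (Komlós et al., 1992).

### 2.3 Routing by local bids

In a **bidding router**, client $i$ computes a real number $s_i(\mathcal D_i,X,\omega)$, where $\omega$ is a shared random seed. The highest bid wins, with ties broken by client index. The functions $s_i$ may differ across clients and may be arbitrarily expensive to compute. Their only restriction is that they do not see other clients' records.

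Define a rank on subsets of $\mathcal X$ as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $r\ge0$, a set $A$ has $\operatorname{rk}(A)\ge r+1$ if some $g\in\mathcal G$ satisfies
$$\operatorname{rk}(A\cap g)\ge r\quad\text{and}\quad \operatorname{rk}(A\setminus g)\ge r.$$
Then $\operatorname{rk}(\mathcal X)$ is the **dual Littlestone dimension** of $\mathcal G$. It is the dimension of Littlestone (1988) with the roles of points and sets exchanged.

Suppose it is finite. Call $\mathcal X$ a **cell** of depth $0$. If $A$ is a cell of depth $j$ and $g\in\mathcal G$, call each of $A\cap g$ and $A\setminus g$ a cell of depth $j+1$ whenever it is nonempty and has smaller rank than $A$. Each cell carries its depth $\operatorname{dep}(A)$, which is at most $\operatorname{rk}(\mathcal X)$.

**Algorithm 2 (Greedy bids, with parameter $B\ge2$).** Each client runs the following steps alone, starting with $R=\mathcal D_i$.

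1. Find a cell $A$ that maximizes $v=B^{\operatorname{dep}(A)}|A\cap R|/n$.
2. If $v<1/B$, stop. Otherwise store $(A,v)$, remove $A$ from $R$, and repeat.
3. On a query $x$, bid the largest stored value whose cell contains $x$, or $0$ if there is none.

**Theorem 2.2 (Local bids suffice for Littlestone classes).** *Let $\mathcal G$ have dual Littlestone dimension at most $L\ge1$ and VC dimension at most $d\ge1$. For a choice of $B$ depending only on $(n,L,d)$, Algorithm 2 satisfies*
$$
\operatorname{err}\le5m\varepsilon+Cm\left(\frac{Ld\log(2n)}{n}\right)^{1/(L+2)}
$$
*on every instance. Each bid belongs to a fixed set of at most $(L+1)n+1$ values.*

See App. C for the proof. The algorithm is a weighted greedy set cover (Chvátal, 1979), and its analysis was suggested by the competitive optimality of log-optimal portfolios (Bell and Cover, 1980).

**Remark (Why the owner wins).** A rival's failure set splits each of the rival's cells, and at least one part has smaller rank. If that part contains most of the rival's records in the cell, the rival would have chosen it instead. Otherwise, apart from cells charged to the rival's own error, the failing part has smaller rank. The owner can then bid on it at $B$ times the rival's rate.

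### 2.4 The limits of local bids

Let $\mathcal G_K$ consist of the sets $\{x\in[0,1]^K:x_f=u\}$, for $f\in[K]$ and $u\in[0,1]$, and their complements. Let $\mathcal G_{\rm strip}$ consist of the sets $\{x\in\mathbb R^2:x_f\in Z\}$, for $f\in\{1,2\}$ and intervals $Z$, and their complements. The latter class has constant VC dimension.

**Theorem 2.3 (Lower bounds for all bidding routers).** *Fix $m\ge2$, $n\ge1$ and a bidding router.*

*(a) Let $k\ge2$ and $K=2k$. If $m=2$, one may take $K=k$. The class $\mathcal G_K$ has dual Littlestone dimension at most $K$ and VC dimension $O(\log K)$. Some realizable instance has*
$$\operatorname{err}\ge\frac ck\min\{1,\;m\,n^{-1/(k-1)}\}.$$

*(b) For $\mathcal G_{\rm strip}$, some realizable instance has*
$$\operatorname{err}\ge c\,\frac{\log m}{\log(mn)}.$$

See App. D for the proof. It constructs a cycle of datasets in which each must outbid the next on the same query. Real numbers cannot decrease around a cycle. Trotter and Winkler (1998) study a related obstruction for functions of sliding windows.

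For two clients and $L\ge2$, Theorems 2.2 and 2.3(a) place the optimal worst-case exponent between $1/(L+2)$ and $1/(L-1)$. Part (a) also shows that bidding must depend on $m$, whereas joint routing does not.

**Corollary 2.4 (Linear heads).** *Consider $m$ equally likely classes in $\mathbb R^4$ that are classified without error by the maximum of $m$ affine functions. Suppose a classifier scores each class using only that class's $n$ examples, its index and shared randomness, and predicts the highest score. Its worst-case expected error is at least $c\log m/\log(mn)$. Reaching error $\delta$ therefore requires*
$$n\ge m^{c/\delta-1}.$$

This is the noiseless limit of FedDRM's softmax model for client identity. For $m=2$, ordinary PAC learning needs only $O(\delta^{-1}\log(1/\delta))$ examples. Goldberg's restriction therefore makes PAC learning strictly harder, already for halfspaces in $\mathbb R^4$ and with unlimited computation.

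### 2.5 Which classes can be routed?

Call a family of routers **consistent** if, for every fixed $m$, its worst-case error over realizable instances tends to zero as $n\to\infty$.

In a **finite-message router**, client $i$ computes a message from $(\mathcal D_i,X,\omega)$. The message alphabet is finite, and its size may depend arbitrarily on $n$, $m$ and the class. The server applies any rule to the messages, the query and the seed.

**Theorem 2.5 (Characterization).** *Let $\mathcal H$ be a nonempty class of subsets of $\mathcal X$, and let $\mathcal G=\mathcal H\triangle\mathcal H$.*

*(a) Consistent routers exist if and only if $\mathcal H$ has finite VC dimension.*

*(b) Consistent finite-message routers exist if and only if $\mathcal H$ has finite Littlestone dimension. When they exist, Algorithm 2 is one.*

*(c) On $\mathcal X^2$, consider the failure sets $\{x:x_f\in g\}$, for $f\in\{1,2\}$ and $g\in\mathcal G$, and their complements. If $\mathcal H$ has finite Littlestone dimension, bidding attains worst-case realizable error $O_{\mathcal H}(m\,n^{-\gamma})$ for some $\gamma=\gamma(\mathcal H)>0$. Otherwise every bidding router, even with real-valued bids, has worst-case realizable error at least $c\log m/\log(mn)$.*

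See App. E for the proof. Part (b) parallels the characterization of private learnability by Littlestone dimension (Alon et al., 2019; Bun et al., 2020), although no privacy constraint is imposed here.

## 3 Conclusion

Client identities are enough to route queries under arbitrary heterogeneity, provided the possible failure sets have finite VC dimension. Comparing clients during training is essential for doing so with few records. In the worst case, no local familiarity score can replace a jointly trained router, even when the clients are linearly separable.

Several questions remain. Algorithm 1 uses pooled covariates, and we do not give an implementation that is efficient in time or communication. We prove optimality in Theorem 2.1 only at $\varepsilon=0$, and Theorem 2.2 multiplies the local error by a factor of order $m$. We also do not know whether real-valued bids are consistent, at some slow rate, for every VC class.

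## A Standard Tools

**(T1) Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a class has at most $\Gamma$ traces on any $2s$ points. Let $\widehat P$ be the empirical distribution of $s$ independent draws from $P$, and put $\beta=\log(8\Gamma/\delta)/s$. With probability at least $1-\delta$, every set $A$ in the class satisfies
$$
|P(A)-\widehat P(A)|\le C\Big(\sqrt{\beta\min\{P(A),\widehat P(A)\}}+\beta\Big).
$$
In particular, $P(A)\le2\widehat P(A)+C\beta$.

By Sauer's lemma, a class of VC dimension at most $d$ has at most $(s+1)^d$ traces on $s$ points, and at most $(es/d)^d$ if $s\ge d$.

**(T2) Ladders** (Shelah and Hodges; see Alon et al., 2019). A class has infinite Littlestone dimension if and only if, for every $Q$, there are points $z_1,\dots,z_Q$ and members $h_1,\dots,h_Q$ with $z_i\in h_j$ exactly when $i\ge j$.

This condition is symmetric in points and sets after reversing the order. Hence the Littlestone dimension is finite exactly when its dual is. By the pigeonhole principle, a finite union of classes of finite Littlestone dimension has finite Littlestone dimension. The VC dimension is at most the Littlestone dimension.

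**(T3) Closure** (Alon et al., 2020). If $\mathcal H$ has finite Littlestone dimension, so does $\mathcal H\triangle\mathcal H$.

## B Proof of Theorem 2.1

### B.1 Upper bound

First run the assignment step on $U$ alone. Let $a$ be its output, and let $a^*$ assign every record to its true client. Write $U_i$ for client $i$'s contribution and put $\delta=d/n\le\alpha$.

**The true assignment has a small objective.** Fix $i$. The Poisson tail bound gives
$$N_i\le\lambda+C(\sqrt{\lambda n\alpha}+n\alpha)$$
except with probability $\delta$. Apply (T1) to $U_i$, conditionally on $N_i$, and to $\widehat P_i$. Since $\lambda\asymp n$ and $\alpha\le1$, with probability at least $1-3\delta$ every $g\in\mathcal G$ satisfies
$$
\frac{|U_i\cap g|}{\lambda}
\le P_i(g)+C\big(\sqrt{P_i(g)\alpha}+\alpha\big)
\le\Psi(\widehat P_i(g)),
$$
provided $C_0$ is large enough. On this event the $i$th term of $\Phi(a^*)$ is nonpositive. It is always at most $h=4\lambda$. Thus $\mathbb E\Phi(a^*)\le12m\lambda\alpha$.

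**The chosen assignment makes few errors.** Let $W=\#\{z\in U:z\in E_{a(z)}\}$. Taking $g=E_i$ in each supremum gives
$$
W\le\Phi(a)+\lambda\sum_i\Psi(\widehat P_i(E_i)).
$$
Since $\Phi(a)\le\Phi(a^*)$ and $\Psi$ is concave,
$$\mathbb EW\le m\lambda\,(\Psi(\varepsilon)+12\alpha).$$

**The query behaves like a pooled record.** For $1\le s\le h$, a pool with $N_i=s-1$ and a query from $P_i$ has the same law as a pool with $N_i=s$. The assignment treats these $s$ records symmetrically. The identity $s\Pr(N_i=s)=\lambda\Pr(N_i=s-1)$ therefore yields
$$
\mathbb EW=m\lambda\Pr(X\in E_{\widehat I},\ N_I\le h-1).
$$
Finally, $\Pr(N_I\ge h)\le(e/4)^h\le C\alpha$. This proves (a). ∎

### B.2 Lower bound

Put $d'=\lfloor d/2\rfloor$ and $y=n/d'$. By Bertrand's postulate, there is a prime $q$ with
$$
q\ge640000,\qquad q\log q\ge80y,\qquad q\le Cy/\log(ey).
$$
Let $\mathcal X$ consist of $d'$ disjoint copies of $\mathbb F_q^2$. A member of $\mathcal G$ consists of one nonvertical line in each copy. Lines shatter no three points, so the VC dimension is at most $2d'\le d$.

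Choose $E_1,E_2$ independently and uniformly from $\mathcal G$. Let $P_i$ be uniform outside $E_i$.

Fix a client and a copy, and suppose $s$ of the client's records fall there. The posterior of its line is uniform on the set $\mathcal V$ of nonvertical lines that avoid these records. Relative to the uniform distribution, the records have marginal density $(|\mathcal V|/q^2)(1-1/q)^{-s}$. Hence
$$
\Pr(|\mathcal V|<40q\mid s)\le(40/q)e^{2s/q}.
$$
This is at most $0.05$ when $s\le20y$. Markov's inequality gives $\Pr(s>20y)\le0.05$.

Let $u_i(x)$ be the posterior probability that $x\in E_i$. For uniform $x$ in a fixed copy, its mean is $1/q$. Its variance is at most $1/(q|\mathcal V|)$, since distinct lines meet in at most one point. If $|\mathcal V|\ge40q$, Chebyshev's inequality shows that $|u_i(x)-1/q|>1/(2q)$ on at most one tenth of the copy.

Thus, over the records and a uniform $x\in\mathcal X$, both $u_1(x)$ and $u_2(x)$ lie in $[1/(2q),3/(2q)]$ with probability at least $0.6$. Moreover,
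$$
\Pr(X=x,\ X\in E_i\mid\mathcal D_1,\mathcal D_2)
=\frac{u_i(x)(1-u_{3-i}(x))}{2d'(q^2-q)}.
$$
Minimizing over $i$ and summing over $x$ shows that every router has average error at least $c/q\ge c\alpha$. Some instance attains this bound. ∎

## C Proof of Theorem 2.2

Here $\widehat P_i$ is the empirical distribution of all of $\mathcal D_i$, and $s_i(x)$ is client $i$'s bid. Stored values are nonincreasing because $R$ only shrinks. Each step removes at least a $B^{-L-1}$ fraction of the $n$ records. Each client therefore stores at most $B^{L+1}$ cells.

**Step 1: a client rarely underbids on its own records.** For every cell $A$ and every $v\ge1/B$,
$$
\widehat P_i(A\cap\{s_i\le v\})\le vB^{-\operatorname{dep}(A)}. \tag{1}
$$
Indeed, the records with $s_i\le v$ are exactly those left after all steps of value greater than $v$. At that time, no cell has value greater than $v$. Applying the stopping rule to the cell $\mathcal X$ also gives $\widehat P_i(s_i=0)\le1/B$.

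**Step 2: classify a rival's cells.** Let $(A_t,v_t)$ be the pairs stored by client $j$. Put $\mu_t=v_tB^{-\operatorname{dep}(A_t)}$. This is the fraction of records removed at step $t$, so $\sum_t\mu_t\le1$.

Call $t$ *regular* if $\operatorname{rk}(A_t\cap E_j)<\operatorname{rk}(A_t)$. Then $A_t\cap E_j$ is empty or is a cell one level deeper than $A_t$.

If $t$ is not regular, the definition of rank forces $\operatorname{rk}(A_t\setminus E_j)<\operatorname{rk}(A_t)$. Thus $A_t\setminus E_j$ is empty or is a cell one level deeper. Since the greedy step chose $A_t$, at most a $1/B$ fraction of the removed records lie outside $E_j$. The removed sets are disjoint and $B\ge2$, so
$$
\sum_{t\text{ not regular}}\mu_t\le2\widehat P_j(E_j). \tag{2}
$$

**Step 3: compare bids on the owner's records.** Apply (1) to $A_t\cap E_j$ for regular $t$, and to $A_t$ otherwise. With (2), this gives
$$
\begin{aligned}
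\widehat P_i(E_j\cap\{s_j>0,\ s_i\le s_j\})
&\le\sum_t\widehat P_i(A_t\cap E_j\cap\{s_i\le v_t\})\\
&\le\frac1B+2\widehat P_j(E_j).
\end{aligned}
$$
Define $\varphi_i(x)=\max_{j\ne i}s_j(x)\mathbb 1(x\in E_j)$. Summing over $j$ and including the case $s_i=0$,
$$
\widehat P_i(s_i\le\varphi_i)\le\frac mB+2\sum_j\widehat P_j(E_j). \tag{3}
$$

**Step 4: generalize.** Condition on all records except $\mathcal D_i$, so that $\varphi_i$ is fixed. The complement of $\{s_i\le\varphi_i\}$ is a union of at most $B^{L+1}$ sets of the form $A\cap\{\varphi_i<v\}$, with $A$ a cell.

A cell is an intersection of at most $L$ members of $\mathcal G$ or their complements. On $2n$ points, cells therefore have at most $(2(2n+1)^d+1)^L$ traces. The sets $\{\varphi_i<v\}$ have at most $2n+1$ traces. Hence (T1) applies with
$$\log\Gamma\le CB^{L+1}Ld\log(2n),\qquad \delta=1/n.$$

A query owned by $i$ can be answered incorrectly only if it lies in $E_i$ or satisfies $s_i\le\varphi_i$. Combining (T1) with (3) and averaging over $i$ gives
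$$
\operatorname{err}\le\varepsilon+4m\varepsilon+\frac{2m}{B}
+\frac{CB^{L+1}Ld\log(2n)}n.
$$
Take $B=(n/(Ld\log(2n)))^{1/(L+2)}$ if this is at least $2$. Otherwise take $B=2$, in which case the claimed bound is trivial.

Every nonzero bid equals $B^jr/n$ for integers $0\le j\le L$ and $1\le r\le n$. ∎

## D Proofs of the Lower Bounds for Bidding

### D.1 A cycle lemma

**Lemma D.1.** *Let $M\ge2$. Let a random point $x$ and random distributions $Q_t$, $t\in\mathbb Z_M$, be defined on one probability space. Suppose that for each $t$ there are a random realizable instance and an event $\mathcal A_t$ of probability at least $\rho$, determined by the draws of the instance and the query, with the following properties.*

1. *On $\mathcal A_t$, every client other than the owner fails on the query. One of these clients is designated the rival.*
2. *Conditionally on $\mathcal A_t$, the query, the owner's distribution and the rival's distribution can be coupled with $(x,Q_t,Q_{t+1})$ so that the first two entries agree and the third entries are within total variation distance $\eta$.*

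*Then every bidding router has*
$$\operatorname{err}\ge\rho\left(\frac1{2M}-n\eta\right)$$
*on one of these instances, after some relabeling of the clients.*

*Proof.* Relabel the clients uniformly at random. The owner and rival then form a uniform ordered pair $(i,j)$, independent of the coupled triple.

Given $(x,(Q_t)_t)$, draw independent datasets $V_t\sim Q_t^{\otimes n}$. Order the keys
$$K_i(t)=(s_i(V_t,x,\omega),i)$$
as the router orders bids and ties. Put $\pi_t=\Pr(K_j(t+1)>K_i(t))$.

Consider the closed sequence
$$
K_i(0),\ K_j(1),\ K_i(2),\ \dots,\ K_j(2M-1),\ K_i(0),
$$
with arguments reduced modulo $M$. Adjacent keys are distinct, so at least one of its $2M$ steps increases. Both $(i,j)$ and $(j,i)$ are uniform ordered pairs. Taking expectations gives $2\sum_t\pi_t\ge1$, so some $\pi_t\ge1/(2M)$.

For this $t$, replacing $Q_{t+1}$ by the rival's distribution changes the probability by at most $n\eta$. On $\mathcal A_t$, an error occurs whenever the rival outbids the owner. The bound therefore holds on average over the random instance, and hence for some realization. ∎

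In both constructions below, $p=\lfloor m/2\rfloor$ clients are called *children* and the other $m-p$ are called *parents*.

### D.2 Proof of Theorem 2.3(a)

**Dimensions.** A set on which at most $r$ coordinates vary has rank at most $r$. This follows by induction, because one side of any nontrivial split fixes another coordinate. On $s$ points, $\mathcal G_K$ has at most $2(Ks+1)$ traces. Its VC dimension is therefore $O(\log K)$.

**Tree distributions.** Group the $2k$ coordinates into pairs $x_t=(x_{t,1},x_{t,2})$, indexed by $t\in\mathbb Z_k$. Put
$$b=\max\{p,\lceil(4kn)^{1/(k-1)}\rceil\}.$$
A *random tree* is an infinite rooted $b$-ary tree whose nodes carry independent uniform labels from $[0,1]^2$.

A labeled tree defines a distribution *in phase $t$*. Follow a uniform descending path $v_0,\dots,v_{k-1}$ from the root, and put the label of $v_j$ in position $t+j$.

**The instance for $t$.** Draw a random tree. Independently draw uniform numbers $u,u_1,\dots,u_{m-p}$.

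- Parent $r$ uses this tree in phase $t$, with the root label replaced by $(u,u_r)$. It fails on $\{x_{t,2}\ne u_r\}$.
- Child $a$ uses the subtree rooted at the $a$th successor of the root, in phase $t+1$. It fails on $\{x_{t,1}=u\}$.

A child's coordinate $t$ comes from depth $k$ of the original tree. Almost surely, the instance is therefore realizable, and all other clients fail on a parent's query.

Let $\mathcal A_t$ be the event that the owner is a parent and the query's path enters one of the first $p$ subtrees. The corresponding child is the rival. Then $\Pr(\mathcal A_t)\ge p/(2b)$.

**The cycle.** Draw $x$ uniformly. Create nodes $w_t$, $t\in\mathbb Z_k$, with labels $x_t$. Give $w_t$ the successor $w_{t+1}$ and $b-1$ further successors, each the root of an independent random tree. Let $Q_t$ be the distribution in phase $t$ obtained from paths of length $k-1$ starting at $w_t$. These paths never repeat a node.

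Conditionally on $\mathcal A_t$, identify the query's path with $w_t,\dots,w_{t+k-1}$. Identify the subtrees branching off this path with the independent trees above. The query is then $x$, and the owner's distribution is $Q_t$.

The rival also uses the $b$ successors of $w_{t+k-1}$, which the owner does not use. Couple $b-1$ of them with those in the cycle. The remaining one has a fresh label in the instance and the label $x_t$ in the cycle. Thus the rival's distribution differs from $Q_{t+1}$ at only one leaf, of probability $b^{-(k-1)}$.

Lemma D.1, with $M=k$ and $\eta=b^{-(k-1)}\le1/(4kn)$, gives
$$\operatorname{err}\ge\frac{p}{8kb}.$$
The claim follows from $p\ge m/3$ and $(4k)^{1/(k-1)}\le8$.

If $m=2$, there is only one parent. Use scalar labels, root label $u$, and failure sets $\{x_t\ne u\}$ and $\{x_t=u\}$. The same proof then needs only $k$ coordinates. ∎

### D.3 Proof of Theorem 2.3(b)

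Let $\ell$ be the least positive integer with $m^\ell\ge8\ell n$. Then $\ell\le C\log(mn)/\log m$. Put $J=2\ell(\ell+1)$. Identify the words in $[m]^J$ with consecutive integers in lexicographic order. Words with a given prefix then form an interval.

**Guided distributions.** A *guide* $\kappa$ assigns an independent uniform letter to every word of length less than $J$. For $D\subseteq[J]$, let $Q_D(\kappa)$ be the law of a word generated from left to right as follows. At a position in $D$, draw a uniform letter. At any other position, append the letter that $\kappa$ assigns to the current prefix. Write $x(\kappa)$ for the word obtained when $D=\varnothing$.

**The cycle.** Define blocks of positions
$$
S_j=\{2(j\ell+1),\,2(j\ell+2),\,\dots,\,2(j\ell+\ell)\},\qquad 0\le j\le\ell.
$$
For $0\le t\le\ell$, obtain $D_t$ from $S_0$ by replacing its $t$ smallest elements with the $t$ smallest elements of $S_\ell$. Also set $D_{\ell+t}=S_{\ell-t}$. This defines a cycle of length $2\ell$.

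Its first $\ell$ steps are *shifts*: they remove the smallest position and add a new largest one. Its other steps are *drops*: they satisfy $\max D_{t+1}+1<\min D_t$.

For independent guides $\kappa_1,\kappa_2$, put
$$
x=(x(\kappa_1),x(\kappa_2)),\qquad
Q_t=Q_{D_t}(\kappa_1)\otimes Q_{D_{t+\ell}}(\kappa_2).
$$
At every step, one coordinate shifts and the other drops.

**The instance for $t$.** Write $D\to D'$ for the shift, with guide $\kappa$. Write $F\to F'$ for the drop, with guide $\tau$. Put $j_0=\min D$ and $j_1=\max F'+1$, so that $j_1<\min F$. Let $Z$ be the interval of words that agree with $x(\tau)$ before position $j_1$.

Give the parents distinct uniformly random letters. Independently do the same for the children. Each client has independent coordinates, defined as follows.

- A parent with letter $r$ uses $Q_D(\kappa)$ in the shifting coordinate. In the dropping coordinate it follows $Q_F(\tau)$, except that position $j_1$ is forced to be $r$. This coordinate lies in the subinterval $Z_r\subset Z$ with that letter. The parent fails when this coordinate is outside $Z_r$.
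- A child with letter $a$ follows $Q_{D'}(\kappa)$ in the shifting coordinate, except that position $j_0$ is forced to be $a$. In the dropping coordinate it uses $Q_{F'}(\tau)$ conditioned to lie outside $Z$. The child fails when this coordinate is in $Z$.

This is a realizable instance for $\mathcal G_{\rm strip}$, and all other clients fail on a parent's query.

Let $\mathcal A_t$ be the event that the owner is a parent and the query's shifting coordinate has a child's letter at position $j_0$. That child is the rival. We have
$$\Pr(\mathcal A_t)=\frac{m-p}{m}\cdot\frac pm\ge\frac16.$$
The children's letters form an independent uniform subset. So, given that the owner is a parent, conditioning on $\mathcal A_t$ does not change the joint law of the guides and the query.

**The coupling.** Along the query's prefixes, overwrite $\kappa$ at positions in $D$ with the query's letters. Do the same for $\tau$ at positions in $F\cup\{j_1\}$. Call the results $\kappa'$ and $\tau'$. Each overwrite uses a fresh uniform letter at a prefix determined by earlier positions. Hence $\kappa'$ and $\tau'$ are again independent guides.

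List the shifting coordinate first. The query equals $(x(\kappa'),x(\tau'))$, and the owner's distribution is $Q_D(\kappa')\otimes Q_F(\tau')$.

The rival's shifting coordinate has law $Q_{D'}(\kappa')$. Indeed, its forced letter is the query's letter at $j_0$, and every other overwritten position belongs to $D'$.

Finally, $Q_{F'}(\tau')$ gives $Z$ probability $m^{-\ell}$ and agrees with $Q_{F'}(\tau)$ outside $Z$. The rival's distribution is therefore within total variation distance $m^{-\ell}$ of $Q_{D'}(\kappa')\otimes Q_{F'}(\tau')$.

Lemma D.1, with $M=2\ell$, now gives
$$
\operatorname{err}\ge\frac16\left(\frac1{4\ell}-\frac1{8\ell}\right)=\frac1{48\ell}.
$$
This proves the claim. ∎

### D.4 Proof of Corollary 2.4

Treat the clients in App. D.3 as classes, and embed a point as $(x_1,x_1^2,x_2,x_2^2)\in\mathbb R^4$.

The parents occupy disjoint intervals $Z_r$ of the dropping coordinate, and the children avoid all these intervals. The children occupy disjoint intervals of the shifting coordinate, determined by their letters at position $j_0$.

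For each client, choose a quadratic in the relevant coordinate that is positive on its interval and negative at all other integers. Multiply the parents' quadratics by a sufficiently large constant. These functions are affine in the embedding, and the largest one identifies the owner of every point in the supports.

The errors counted in App. D.3 are events on which the owner loses the bidding. They are therefore classification errors. ∎

## E Proof of Theorem 2.5

**Part (a).** The class $\mathcal G$ contains $\{h\triangle h_0:h\in\mathcal H\}$ for any fixed $h_0$. Its number of traces is at most the square of that of $\mathcal H$. The two VC dimensions are therefore finite together, and Theorem 2.1 gives sufficiency.

For necessity, arrange $8n$ points shattered by $\mathcal G$ into $4n$ pairs. Independently in each pair, give one point to client 1 and the other to client 2, uniformly at random. Let each client be uniform on its own points and fail on the other client's points.

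With probability at least $1/2$, no record belongs to the query's pair. The owner is then uniform given the records and the query. Every router has error at least $1/4$ on some instance.

**Part (b).** Sufficiency follows from (T2), (T3) and Theorem 2.2.

For necessity, suppose the Littlestone dimension is infinite. By (T2), symmetric differences of ladder sets realize all intervals of arbitrarily large finite ordered sets.

Fix $m=2$, $n$ and a message alphabet of size $T$. For large integers $q$ and $r$, take the ordered set to be $[q]^{2^r}$ with the lexicographic order. Draw a uniform word $x$. Let $Z_j(x)$ be the interval of words sharing its first $j$ letters.

Choose one of the $r$ nonleaf levels of the dyadic partition of $\{0,\dots,2^r-1\}$ uniformly, and then a uniform interval at that level. Draw $j$ uniformly from its lower half and, independently, $j'$ uniformly from its upper half.

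Give a uniformly chosen client the uniform distribution on $Z_{j'}(x)$ and the empty failure set. Give the other client the uniform distribution on $Z_j(x)\setminus Z_{j'}(x)$ and the failure set $Z_{j'}(x)$. This instance is realizable.

With probability $1/2$, the first of these clients owns the query, which we may then take to be $x$. Replacing the other distribution by the uniform distribution on $Z_j(x)$ changes the law of its records by at most $n/q$ in total variation.

Fix $x$ and the seed. Let $\mu_{i,j}\in\mathbb R^T$ be the law of client $i$'s message when its records are uniform on $Z_j(x)$. Let $\mu_i^-$ and $\mu_i^+$ be its averages over the two halves of the chosen dyadic interval.

Successive dyadic averages form a martingale of Euclidean norm at most $1$, with increments $\pm(\mu_i^+-\mu_i^-)/2$. Orthogonality of the increments gives
$$
\mathbb E\|\mu_i^+-\mu_i^-\|_2^2\le\frac4r,
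\qquad
\mathbb E\|\mu_i^+-\mu_i^-\|_1\le2\sqrt{T/r}.
$$
Given the dyadic interval, the messages have law $\mu_1^+\otimes\mu_2^-$ if client 1 is the owner, and $\mu_1^-\otimes\mu_2^+$ otherwise. The expected total variation distance between these laws is at most $2\sqrt{T/r}$.

Every server rule therefore has average error at least
$$
\frac12\left(\frac12-\sqrt{T/r}-\frac nq\right).
$$
Taking $q$ and $r$ large makes this at least $1/5$, for every $n$ and $T$.

**Part (c).** If $\mathcal H$ has finite Littlestone dimension, the stated class is a union of four classes of finite Littlestone dimension, by (T3). Apply (T2) and Theorem 2.2.

Otherwise, its restriction to the square of a sufficiently long ladder contains all the strips and complements used in App. D.3. That lower bound applies unchanged. ∎
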